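\documentclass{amsart}
\usepackage{amssymb,mathtools}
\usepackage[shortlabels]{enumitem}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\defeq}{\coloneqq}
\newcommand{\NN}{\mathbb{N}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\abs}[1]{\left\lvert #1 \right\rvert}
\newcommand{\norm}[1]{\left\lVert #1 \right\rVert}
\newcommand{\T}{^{\mathrm{T}}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bC}{\mathbf{C}}
\newcommand{\bD}{\mathbf{D}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\bd}{\mathbf{d}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\bt}{\mathbf{t}}
\newcommand{\bu}{\mathbf{u}}
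\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bal}{\boldsymbol{\alpha}}
\newcommand{\bga}{\boldsymbol{\gamma}}
\newcommand{\bl}{\boldsymbol{\ell}}

\begin{document}

\title[A Short Proof for Sliding Least Squares]{A Short Proof of the Convergence-Rate Guarantees for Sliding Linear Least Squares}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Efrem recently established convergence rates for two methods that recover the constants of a proven asymptotic expansion: \emph{sliding Linear Least Squares (sLLSQ)} and its Tikhonov-regularized version \emph{(sT-LLSQ)}. We give a short, self-contained proof of both theorems at full strength. The two methods share one error formula. The matrix estimates needed for sT-LLSQ, originally extracted from a family of auxiliary optimization problems, all follow from one application of Pythagoras' theorem. The resulting inequality is explicit and holds at every position of the sliding window.
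\end{abstract}

\maketitle
\setcounter{tocdepth}{2}
\tableofcontents

\section{Introduction}

Suppose that the asymptotic form of a sequence is known up to finitely many constants. We may estimate these constants by fitting the form to a window of consecutive terms, and then sliding the window to infinity. This paper gives an elementary answer to the following question:

\medskip
\noindent\fbox{\parbox{0.97\textwidth}{\centering\emph{Why does a regularized fit always recover the dominant parameter?}}}

\subsection{Motivation}

In analytic combinatorics one can often prove that $f(n)\sim\alpha_1n^{\alpha_2}\alpha_3^n$ without obtaining usable formulas for the constants~\cite{FS}. Efrem~\cite{Efrem} studies their computation under the name \emph{Asymptotics Learning Theory}. The main results of that work are its Theorem~3.14, on sLLSQ, and its Theorem~3.27, on sT-LLSQ. The second is the more surprising: the estimate of the dominant parameter converges for every window length, with no rank condition, however slowly the remainder of the expansion decays. Its proof is indirect, so it is natural to look for a direct explanation.

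\subsection{Related Work}

Fitting the logarithms of consecutive terms is an established technique of series analysis; see Guttmann~\cite[\S5.2]{Guttmann}. The setting and both theorems below are due to Efrem~\cite{Efrem}, whose proofs are the only earlier ones known to us. We keep the decomposition of the data and the error formula used there.

Our tools are classical. The interpretation of Tikhonov regularization as least squares with an augmented matrix appears in Marquardt~\cite{Marquardt}, and it is used in \cite[Appendix~A.3]{Efrem} to compute the minimizer. The quantity that we bound is equivalent to a \emph{ridge leverage score} in the sense of El~Alaoui and Mahoney~\cite{AM}. Estimating such scores by test vectors is a known technique; see Avron, Kapralov, Musco, Musco, Velingker, and Zandieh~\cite[\S7.1]{Avron}. Lemma~\ref{lem:row} is an instance of it, which we prove from scratch. Finally, Lemma~\ref{lem:transfer} uses Carath\'eodory's description of the derivative by a continuous slope function~\cite{Kuhn}.

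\subsection{Summary of Contributions and Outline}

Our contribution is the observation that \emph{one explicit vector}, orthogonal to the columns of the augmented matrix, gives every matrix estimate required for sT-LLSQ. Section~\ref{sec:setting} describes the problem. Section~\ref{sec:main} proves three short lemmas and states the two theorems, which are deduced in Appendix~\ref{app:proofs}. Section~\ref{sec:comparison} compares the argument with the original one. The little linear algebra that we need is recalled in Appendix~\ref{app:background}. No result of~\cite{Efrem} is assumed.

\subsection{Notation}

Vectors and matrices are real and printed in boldface. The $j$-th row of $\mathbf{M}$ is $\mathbf{M}(j,:)$, and $\be_j$ is the $j$-th coordinate vector. Logarithms of vectors are taken entrywise. The symbol $\norm{\cdot}$ denotes the Euclidean norm of a vector and the Frobenius norm of a matrix; other norms lead to the same asymptotic estimates (Appendix~\ref{app:norms}). The symbols $O,\Omega,\Theta,o$ compare absolute values as $n\to\infty$, with all other parameters fixed.

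\section{The Learning Problem}\label{sec:setting}

Fix integers $k,m\geq1$ and $p\geq0$, functions $\varphi_j\colon\NN\to\RR$, and functions $u_j\colon\mathcal{S}_j\to\RR$ with $\mathcal{S}_j\subseteq\RR$, for $1\leq j\leq k$. Put $\mathcal{S}\defeq\prod_j\mathcal{S}_j$ and $\bu(\bx)\defeq[u_1(x_1),\dots,u_k(x_k)]\T$. The unknown vector is $\bal\in\mathcal{S}$, and $\bga\defeq\bu(\bal)$. The following hypotheses of~\cite{Efrem} are in force throughout.

\begin{assumption}\label{as:f}
The sequence $f\colon\NN\to\RR_{\geq0}$ satisfies
\begin{equation}\label{eq:expansion}
f(n)=\exp\Bigl(\sum_{j=1}^k\varphi_j(n)\gamma_j\Bigr)\Bigl(1+\sum_{l=1}^p\beta_lg_l(n)+O(g_{p+1}(n))\Bigr),
\end{equation}
with real constants $\beta_l$, where $g_1=o(1)$ and $g_{l+1}=o(g_l)$ for $1\leq l\leq p$.
\end{assumption}

\begin{assumption}\label{as:phi}
We have $\varphi_1=\Omega(1)$, and $\varphi_j=o(\varphi_{j+1})$ for $1\leq j<k$.
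\end{assumption}

\begin{assumption}\label{as:u}
Each $u_j$ is a differentiable bijection onto $\RR$ whose derivative never vanishes.\footnote{Differentiability has its ordinary two-sided meaning, so $\mathcal{S}_j$ is open. This is automatic for an interval that is mapped continuously and bijectively onto $\RR$. Openness serves only to justify the inverse-function rule, on which \cite[Remark~3.4]{Efrem} also relies.}
\end{assumption}

For the window $n,\dots,n+m-1$, define
\[
\bA\defeq[\varphi_j(n+i-1)]_{i,j},\qquad
\bb\defeq[\log f(n+i-1)]_i,\qquad
\bg_l\defeq[g_l(n+i-1)]_i,
\]
where $1\leq i\leq m$ and $1\leq j\leq k$. The vector $\bb$ is defined whenever $f$ is positive on the window, hence for all large $n$. Given a fixed $\mu\geq0$, we minimize
\begin{equation}\label{eq:objective}
G_n(\by)\defeq\norm{\bA\by-\bb}^2+\mu\norm{\by}^2,\qquad\by\in\RR^k.
\end{equation}
The method is sLLSQ if $\mu=0$ and sT-LLSQ if $\mu>0$. A minimizer $\by_n^*$ estimates $\bga$, and $\bx_n^*\defeq\bu^{-1}(\by_n^*)$ estimates $\bal$. Their components are written $y_{j,n}^*$ and $x_{j,n}^*$.

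For large $n$, we split the data by setting
\[
\bw\defeq\bb-\bA\bga,\qquad
\bl\defeq\log\Bigl(\mathbf{1}+\sum_{l=1}^p\beta_l\bg_l\Bigr),\qquad
\bz\defeq\bw-\bl.
\]
The entries of $\bw$ are the logarithms of the last factor in~\eqref{eq:expansion}. Both that factor and $1+\sum_l\beta_lg_l(n)$ are $1+O(g_1(n))$, and they differ by $O(g_{p+1}(n))$. Since the logarithm is Lipschitz on $[1/2,\infty)$,
\begin{equation}\label{eq:data}
\norm{\bw}+\norm{\bl}=O(\norm{\bg_1})=o(1),\qquad
\norm{\bz}=O(\norm{\bg_{p+1}}).
\end{equation}

\section{Theoretical Analysis and Main Results}\label{sec:main}

\subsection{A Common Error Formula}

Suppose that $\mu>0$ or $\operatorname{rank}(\bA)=k$. Then the first of the following matrices has independent columns, so the other two are defined:
\[
\bB\defeq\begin{bmatrix}\bA\\ \sqrt{\mu}\,\bI\end{bmatrix},\qquad
\bD\defeq(\bB\T\bB)^{-1}=(\bA\T\bA+\mu\bI)^{-1},\qquad
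\bC\defeq\bD\bA\T.
\]
For $\mu=0$, the matrix $\bC$ is the pseudoinverse $\bA^\dagger$.

\begin{lemma}[Error formula]\label{lem:error}
Whenever $\bb$ and $\bD$ are defined, the unique minimizer of $G_n$ is $\by_n^*=\bC\bb$. If $n$ is also large, then
\begin{gather}
\by_n^*-\bga=\bC\bl+\bC\bz-\mu\bD\bga,\label{eq:error}\\
0\leq G_n(\by_n^*)\leq\norm{\bw}^2+\mu\norm{\bga}^2.\label{eq:value}
\end{gather}
\end{lemma}

\begin{proof}
We have $G_n(\by)=\norm{\bB\by-\bd}^2$, where $\bd$ is $\bb$ followed by $k$ zeros. By Lemma~\ref{lem:ls}, the unique minimizer is $\bD\bB\T\bd=\bC\bb$. Substituting $\bb=\bA\bga+\bl+\bz$ and $\bC\bA=\bI-\mu\bD$ gives~\eqref{eq:error}. The right-hand side of~\eqref{eq:value} is $G_n(\bga)$.
\end{proof}

\subsection{The Variable Transformation}

One statement transfers both boundedness and convergence rates from $\by_n^*$ to $\bx_n^*$.

\begin{lemma}[Transfer of errors]\label{lem:transfer}
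If $y_{j,n}^*-\gamma_j=O(1)$, then $x_{j,n}^*-\alpha_j=\Theta(y_{j,n}^*-\gamma_j)$.
\end{lemma}

\begin{proof}
By the inverse-function rule, $h\defeq u_j^{-1}$ is differentiable on $\RR$ with nonzero derivative. Write
\[
h(y)-h(\gamma_j)=q(y)(y-\gamma_j),\qquad q(\gamma_j)\defeq h'(\gamma_j).
\]
The function $q$ is continuous on $\RR$. It has no zeros, because $h$ is injective and $h'(\gamma_j)\neq0$. Hence $\abs{q}$ lies between two positive constants on a compact interval containing all the $y_{j,n}^*$.
\end{proof}

\subsection{Sliding Linear Least Squares (sLLSQ)}

The two preceding lemmas suffice for the unregularized method.

\begin{theorem}[The sLLSQ method; {\cite[Theorem~3.14]{Efrem}}]\label{thm:plain}
Let $\mu=0$. In addition to Assumptions~\ref{as:f}--\ref{as:u}, suppose that $\operatorname{rank}(\bA)=k$ (equivalently, $\det(\bA\T\bA)>0$) for all large $n$. Put
\begin{align*}
\eta(n)&\defeq\max\bigl(\norm{\bA^\dagger\bl},\ \norm{\bA^\dagger}\norm{\bg_{p+1}}\bigr),\\
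\vartheta_j(n)&\defeq\max\bigl(\abs{\bA^\dagger(j,:)\bl},\ \norm{\bA^\dagger(j,:)}\norm{\bg_{p+1}}\bigr).
\end{align*}
The following hold for $1\leq j\leq k$.
\begin{enumerate}[label={\arabic*.}]
\item For large $n$, the only minimizer of~\eqref{eq:objective} is $\by_n^*=\bA^\dagger\bb$, and the only minimizer of $F_n(\bx)\defeq\norm{\bA\bu(\bx)-\bb}^2$ on $\mathcal{S}$ is $\bx_n^*$.
\item The common minimum is $F_n^*=O(\norm{\bg_1}^2)=o(1)$, and
\[
\norm{\by_n^*-\bga}=O(\eta(n)),\qquad y_{j,n}^*-\gamma_j=O(\vartheta_j(n)).
\]
Thus $\by_n^*\to\bga$ if $\eta(n)=o(1)$, and $y_{j,n}^*\to\gamma_j$ if $\vartheta_j(n)=o(1)$.
\item If $\vartheta_j(n)=O(1)$, then $x_{j,n}^*-\alpha_j=O(1)$. If $\vartheta_j(n)=o(1)$, then
\[
x_{j,n}^*-\alpha_j=\Theta(y_{j,n}^*-\gamma_j)=O(\vartheta_j(n))=o(1).
\]
\end{enumerate}
\end{theorem}

\begin{proof}
This is deduced in Appendix~\ref{app:plain}.
\end{proof}

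\subsection{Sliding Tikhonov Linear Least Squares (sT-LLSQ)}

Now let $\mu>0$. By~\eqref{eq:error}, the $j$-th error is governed by the $j$-th rows of $\bC$ and $\bD$. We measure the two rows together, by
\[
\rho_j\defeq\bigl(\norm{\bC(j,:)}^2+\mu\norm{\bD(j,:)}^2\bigr)^{1/2}.
\]
The next lemma is the key step. It uses no asymptotic hypothesis.

\begin{lemma}[Row bound]\label{lem:row}
For every $n$ and every $1\leq j\leq k$,
\begin{equation}\label{eq:row}
\mu\rho_j^2+\frac{\varphi_j(n)^2}{\mu+\varphi_1(n)^2+\dots+\varphi_k(n)^2}\leq1.
\end{equation}
\end{lemma}

\begin{proof}
The vector
\[
\bv\defeq[\sqrt{\mu},0,\dots,0,-\varphi_1(n),\dots,-\varphi_k(n)]\T\in\RR^{m+k}
\]
is orthogonal to the column space of $\bB$, since $\bv\T\bB=\sqrt{\mu}\,\bA(1,:)-\sqrt{\mu}\,\bA(1,:)$. By Lemma~\ref{lem:ls} and the symmetry of $\bD$, the projection of $\be_{m+j}$ onto that column space is
\[
\bB\bD\bB\T\be_{m+j}=\sqrt{\mu}\,\bB\bD\be_j=\sqrt{\mu}\,[\bC(j,:),\ \sqrt{\mu}\,\bD(j,:)]\T.
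\]
Its squared length is $\mu\rho_j^2$. The projection of $\be_{m+j}$ onto the line through $\bv$ has squared length $\varphi_j(n)^2/\norm{\bv}^2$. By Pythagoras' theorem, these two squared lengths add up to at most $\norm{\be_{m+j}}^2=1$.
\end{proof}

This answers the opening question. When $\varphi_k$ dominates, the fraction in~\eqref{eq:row} tends to $1$ for $j=k$, which forces $\rho_k\to0$.

\begin{theorem}[The sT-LLSQ method; {\cite[Theorem~3.27]{Efrem}}]\label{thm:tikhonov}
Let $\mu>0$. In addition to Assumptions~\ref{as:f}--\ref{as:u}, suppose that $\abs{\varphi_1(n)}\to\infty$ in the case $k=1$. Put $\varphi_0\defeq1$ and
\begin{align*}
\chi(n)&\defeq\max\bigl(\norm{\bC\bl},\ \norm{\bC}\norm{\bg_{p+1}},\ \norm{\bD}\bigr),\\
\psi_j(n)&\defeq\max\bigl(\abs{\bC(j,:)\bl},\ \norm{\bC(j,:)}\norm{\bg_{p+1}},\ \norm{\bD(j,:)}\bigr).
\end{align*}
The following hold for $1\leq j\leq k$.
\begin{enumerate}[label={\arabic*.}]
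\item For every $n$ at which~\eqref{eq:objective} is defined, its only minimizer is $\by_n^*=\bC\bb$.
\item The minimum is $G_n^*=O(1)$. Both $\chi(n)$ and $\psi_j(n)$ are $O(1)$, and
\[
\norm{\by_n^*-\bga}=O(\chi(n)),\qquad y_{j,n}^*-\gamma_j=O(\psi_j(n)).
\]
Moreover, $\psi_k(n)$, and hence $y_{k,n}^*-\gamma_k$, is $O(\varphi_{k-1}(n)/\varphi_k(n))=o(1)$.
\item We always have $x_{j,n}^*-\alpha_j=O(1)$. If $\psi_j(n)=o(1)$, then
\[
x_{j,n}^*-\alpha_j=\Theta(y_{j,n}^*-\gamma_j)=O(\psi_j(n))=o(1).
\]
In particular,
\[
x_{k,n}^*-\alpha_k=\Theta(y_{k,n}^*-\gamma_k)=O(\psi_k(n))=O\Bigl(\frac{\varphi_{k-1}(n)}{\varphi_k(n)}\Bigr)=o(1).
\]
\end{enumerate}
\end{theorem}

\begin{proof}
This is deduced in Appendix~\ref{app:tikhonov}.
\end{proof}

\section{Comparison with the Original Proof}\label{sec:comparison}

The difficulty in Theorem~\ref{thm:tikhonov} lies in estimating $\bC$ and $\bD$. In \cite[Lemma~3.26 and Appendix~B.3]{Efrem}, this takes four stages:
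\begin{enumerate}[label={\arabic*.}]
\item A family of regularized problems is introduced, with arbitrary target vectors and bounded perturbations.
\item Their minimizers are shown to be bounded.
\item That bound is fed back into the first residual to obtain a rate for the last coordinate.
\item The entries of $\bC$, and then those of $\bD$, are recovered by letting the perturbation and the target run through the coordinate vectors.
\end{enumerate}
Lemma~\ref{lem:row} replaces all four stages. It treats both matrices at once, and boundedness and decay are read from the same inequality. Likewise, Lemma~\ref{lem:transfer} replaces the separate limit and boundedness arguments of \cite[Proposition~3.7]{Efrem}, and it needs no special treatment of the indices at which the error vanishes. We also do not need the uniqueness of $\bal$, because the argument applies to any vector that satisfies~\eqref{eq:expansion}.

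The estimate of $\by_n^*$ in Theorem~\ref{thm:plain} was already a short calculation in~\cite{Efrem}, and ours is the same calculation, obtained as the case $\mu=0$. The auxiliary lemma of~\cite{Efrem} also covers non-quadratic penalties. These occur in neither main theorem, and we do not treat them.

\section{Final Remarks}

The direct argument has three byproducts, none of which is needed for the theorems. Here $\mu>0$.

\begin{remark}[Explicit constants]
The $j$-th error equals $\bC(j,:)\bw-\mu\bD(j,:)\bga$. By the Cauchy--Schwarz inequality and~\eqref{eq:row}, whenever $\bb$ is defined,
\[
\abs{y_{j,n}^*-\gamma_j}^2\leq\Bigl(\norm{\bga}^2+\frac{\norm{\bw}^2}{\mu}\Bigr)\frac{\mu+\sum_{i\neq j}\varphi_i(n)^2}{\mu+\sum_i\varphi_i(n)^2},
\]
with $i$ ranging over $1,\dots,k$. Thus a priori bounds on $\bga$ and $\bw$ give a numerical error bound at a finite $n$.
\end{remark}

\begin{remark}[Leverage scores]
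Since $\bC\bC\T+\mu\bD^2=\bD$, the number $\rho_j^2$ is the $j$-th diagonal entry of $\bD$. So $1-\mu\rho_j^2$ is the $j$-th diagonal entry of $\bA\T\bA\bD$, which is the ridge leverage score of the $j$-th column of $\bA$. We also have $\rho_j^2\leq\psi_j(n)=O(\rho_j)$, by~\eqref{eq:psi} below. The condition $\psi_j(n)=o(1)$ therefore says exactly that this score tends to $1$.
\end{remark}

\begin{remark}[Other test vectors]
In the proof of Lemma~\ref{lem:row}, we may replace $\bv$ by $[\sqrt{\mu}\,\bt\T,-\bt\T\bA]\T$ for any nonzero $\bt\in\RR^m$. This gives
\[
\mu\rho_j^2+\frac{(\bt\T\bA\be_j)^2}{\mu\norm{\bt}^2+\norm{\bt\T\bA}^2}\leq1.
\]
For example, let $k=3$, $\varphi_j(n)=n^j$, $m\geq2$, and $\bt=[-n^{-2},(n+1)^{-2},0,\dots,0]\T$. Then $\bt\T\bA=[-1/(n(n+1)),0,1]$, so $\mu\rho_3^2\leq(2\mu+1)n^{-4}$ and $\psi_3(n)=O(n^{-2})$. This improvement on the general rate $O(1/n)$ was observed for $m=3$ and $\mu=1$ in \cite[Remark~3.29]{Efrem}.
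\end{remark}

\appendix

\section{Mathematical Background}\label{app:background}

\subsection{Vector and Matrix Norms}\label{app:norms}

We use the Cauchy--Schwarz inequality in the form $\norm{\mathbf{M}\by}\leq\norm{\mathbf{M}}\norm{\by}$, and the triangle inequality in the form $\norm{\mathbf{M}}\leq\sum_j\norm{\mathbf{M}(j,:)}$. All norms on a space of fixed finite dimension are equivalent. Measuring the errors, the vectors $\bg_l$, or the quantities in $\eta,\vartheta_j,\chi,\psi_j$ in other norms therefore changes only the implied constants.

\subsection{Linear Least Squares}

\begin{lemma}\label{lem:ls}
If $\bB$ has independent columns, then $\bP\defeq\bB(\bB\T\bB)^{-1}\bB\T$ is the orthogonal projection onto its column space, and $(\bB\T\bB)^{-1}\bB\T\bd$ is the unique minimizer of $\norm{\bB\by-\bd}^2$.
\end{lemma}

\begin{proof}
For every $\bd$, the vector $\bP\bd$ lies in the column space and $\bB\T(\bd-\bP\bd)=\mathbf{0}$. This proves the first claim, and gives $\norm{\bB\by-\bd}^2=\norm{\bB\by-\bP\bd}^2+\norm{\bP\bd-\bd}^2$. As $\bB$ is injective, the first term vanishes at the stated vector and nowhere else.
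\end{proof}

\section{Omitted Proofs}\label{app:proofs}

\subsection{Proof of Theorem~\ref{thm:plain}}\label{app:plain}

\subsubsection*{Proof of Statement 1}
Apply Lemma~\ref{lem:error} with $\mu=0$. The claim for $F_n=G_n\circ\bu$ follows because $\bu\colon\mathcal{S}\to\RR^k$ is a bijection.

\subsubsection*{Proof of Statement 2}
By~\eqref{eq:value} and~\eqref{eq:data}, $F_n^*\leq\norm{\bw}^2=O(\norm{\bg_1}^2)=o(1)$. By~\eqref{eq:error}, $\by_n^*-\bga=\bA^\dagger\bl+\bA^\dagger\bz$. Since $\norm{\bz}=O(\norm{\bg_{p+1}})$, this vector has norm $O(\eta(n))$ and $j$-th component $O(\vartheta_j(n))$.

\subsubsection*{Proof of Statement 3}
Under either hypothesis, $y_{j,n}^*-\gamma_j=O(\vartheta_j(n))$ is bounded, so Lemma~\ref{lem:transfer} gives the conclusion. \qed

\subsection{Proof of Theorem~\ref{thm:tikhonov}}\label{app:tikhonov}

\subsubsection*{Proof of Statement 1}
Apply Lemma~\ref{lem:error} with $\mu>0$.

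\subsubsection*{Proof of Statement 2}
By~\eqref{eq:value} and~\eqref{eq:data}, $G_n^*=O(1)$. Since $\mu\bga$ is fixed and $\norm{\bz}=O(\norm{\bg_{p+1}})$, the vector in~\eqref{eq:error} has norm $O(\chi(n))$ and $j$-th component $O(\psi_j(n))$. The vectors $\bl$ and $\bg_{p+1}$ are bounded, so
\begin{equation}\label{eq:psi}
\psi_j(n)=O(\rho_j).
\end{equation}
Lemma~\ref{lem:row} gives $\mu\rho_j^2\leq1$. Hence every $\psi_j(n)$ is $O(1)$, and so is $\chi(n)\leq\sum_j\psi_j(n)$. For $j=k$, the same lemma gives
\[
\mu\rho_k^2\leq\frac{\mu+\sum_{i=1}^{k-1}\varphi_i(n)^2}{\mu+\sum_{i=1}^{k}\varphi_i(n)^2}
=O\Bigl(\frac{\varphi_{k-1}(n)^2}{\varphi_k(n)^2}\Bigr),
\]
because $\varphi_0=1,\dots,\varphi_{k-1}$ are all $O(\varphi_{k-1})$ by Assumption~\ref{as:phi}. With~\eqref{eq:psi}, this is the required bound on $\psi_k(n)$. The ratio $\varphi_{k-1}/\varphi_k$ tends to zero by Assumption~\ref{as:phi} if $k\geq2$, and by the additional hypothesis if $k=1$.

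\subsubsection*{Proof of Statement 3}
By Statement~2, every $y_{j,n}^*-\gamma_j$ is bounded. Lemma~\ref{lem:transfer} gives $x_{j,n}^*-\alpha_j=\Theta(y_{j,n}^*-\gamma_j)$ for every $j$, so each componentwise estimate of Statement~2 carries over. \qed

\end{document}
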